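# Fair and Nested k-Center Clustering for Data Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary of a data set should (a) reflect its demographic groups and (b) be undistorted, meaning that its members stand for similar numbers of data points. Angelidakis, Kurpisz, Sering, and Zenklusen (2022) achieved both for the k-Center objective when the size k is known in advance. Many summaries, however, are lists, and the reader decides where to stop.

We show that one list can serve all sizes. Given $n\ge 8K^3$ points of any metric space, divided into $\gamma$ groups, we compute in $O(nK)$ time a list of $K$ points whose first $k$ entries, for every $k$,

(i) contain the proportional share of each group up to an additive $(\gamma-1)/2$,

(ii) can each represent at least $\lfloor n/k\rfloor$ points, at $O(\log k)$ times the optimal radius, and

(iii) can each represent $(1\pm\varepsilon)n/k$ points, for any $\varepsilon\ge 1/k$, at $O(\log(1/\varepsilon))$ times that radius.

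All three bounds are best possible, regardless of running time.

## 1. Introduction

Search engines and news feeds summarize data by ordering it. One user reads five results and another reads fifty, so a fairness guarantee for a single prescribed size may apply to neither. What is needed is an ordering in which every prefix is a good summary.

For plain k-Center, the farthest-point ordering of Gonzalez (1985) does this: each prefix is a 2-approximation. It gives no control over the following two requirements:

(a) every demographic group appears in the summary in proportion to its size, and

(b) the members of the summary represent about equally many points.

Requirement (b) is especially hard to reconcile with a single ordering. Its optimal radius is not monotone in $k$. For six distant, tight clusters of equal size, the radius is tiny for $k=6$ and $k=12$ and huge in between. Moreover, one misplaced point in the list can increase the radius of a prefix by an arbitrary factor. It is therefore unclear whether any ratio depending only on $k$ is achievable. We show that it is, and determine the optimal bounds.

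### 1.1. Towards private and representative rankings

Kleindessner, Awasthi, and Morgenstern (2019) and Jones, Nguyen, and Nguyen (2020) model (a) by quotas on the centers. Aggarwal et al. (2010) model (b) by a *privacy bound* $L$, the least number of points that a center must represent. Angelidakis, Kurpisz, Sering, and Zenklusen (2022) combine the two in the problem PRIV-REP-KC. They give a 15-approximation for a single $k$ in time $O(nk^2+k^5)$. Their work is our starting point.

Nested solutions have been studied without these constraints, for k-Median by Mettu and Plaxton (2003) and for k-Center recently by Kozma (2026). Quotas on all prefixes, without a metric, appear in the work of Tijdeman (1980) and of Celis, Straszak, and Vishnoi (2018).

The closest results on (b) come from discrepancy theory. For the uniform measure on an interval, the sequence of van der Corput (1935) loses a logarithmic factor, and Schmidt (1972) proved this loss necessary. Graham (2020) expressed these facts in terms of transport distances. For related constructions see Brown and Steinerberger (2020) and Gwozdz (2026). We know of no earlier bound against the optimum of an arbitrary metric space, even with one group.

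**Definition 1.1 (ranking).** Let $(X,d)$ be a metric space on $n$ points, partitioned into groups $X_1,\dots,X_\gamma$, and let $w_i=|X_i|/n$. A *ranking* of length $K$ is a list $c_1,\dots,c_K$ of distinct points. Its prefixes are $C_k=\{c_1,\dots,c_k\}$. The *deviation* of $C_k$ is
$$\max_i\big||C_k\cap X_i|-kw_i\big|.$$
For $C\subseteq X$, let $\operatorname{rad}(C,L)$ be the least radius $\max_x d(x,\phi(x))$ of an assignment $\phi:X\to C$ that gives every center at least $L$ points. We set
$$L_k=\lfloor n/k\rfloor,\qquad \mathrm{OPT}_k=\min_{|C|=k}\operatorname{rad}(C,L_k).$$

Thus $L_k$ is the largest feasible privacy bound. The benchmark $\mathrm{OPT}_k$ ignores the groups and may choose new centers for each $k$. It is a lower bound for every PRIV-REP-KC instance with exactly $k$ centers and privacy bound $L_k$.

### 1.2. Our results

**Theorem 1.2.** *If $n\ge8K^3$, one can deterministically compute in $O(nK)$ time a ranking of length $K$ with the following properties for every $k\le K$.*

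*(i) The deviation of $C_k$ is at most $(\gamma-1)/2$, with strict inequality if $\gamma\ge3$. It is also $O(\log 2k)$.*

*(ii) $\operatorname{rad}(C_k,L_k)=O(\log 2k)\cdot\mathrm{OPT}_k$.*

*(iii) For every $\varepsilon\in[1/k,1]$, there is an assignment to $C_k$ of radius $O(\log(2/\varepsilon))\cdot\mathrm{OPT}_k$ whose cluster sizes lie in*
$$\big[\lfloor(1-\varepsilon)n/k\rfloor,\ \lceil(1+\varepsilon)n/k\rceil\big].\tag{1}$$

The running time is that of Gonzalez' algorithm. With at most three groups, every prefix contains each group's share rounded up or down. The next theorem shows that the three bounds are tight, and in particular that such rounding can be impossible with four groups.

**Theorem 1.3.**

*(i) There are constants $c,\varepsilon_0>0$ such that the following holds for $n\ge8K^3$ equally spaced points on a line and $\varepsilon\in[1/K,\varepsilon_0]$. Every ranking of length $K$ has a prefix $C_k$, $k\ge K/2$, for which every assignment satisfying (1) has radius at least $c\log(1/\varepsilon)\cdot\mathrm{OPT}_k$.*

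*(ii) For every $\gamma\ge2$, $\eta>0$ and function $F$, there are $K$ and an instance with $n\ge8K^3$ with the following property. Every ranking with $\operatorname{rad}(C_k,L_k)\le F(k)\cdot\mathrm{OPT}_k$ for all $k\le K$ has a prefix of deviation greater than $(\gamma-1)/2-\eta$.*

Every assignment with privacy bound $L_k$ satisfies (1) for $\varepsilon=1/K$. Hence part (i) also matches Theorem 1.2(ii).

One might expect a weaker privacy bound to make ranking easier. In fact, no comparable theorem holds there.

**Theorem 1.4.** *For every $\lambda\in(0,1)$ there is $c_\lambda>0$ such that, for every $\alpha\ge1$ and arbitrarily large $k$, some two-group instance has the following property. Consider PRIV-REP-KC with $t$ centers, exactly proportional quotas, and privacy bound $\lfloor\lambda n/t\rfloor$. If $C_t$ achieves at most $\alpha$ times the optimal radius for both $t=k$ and $t=2k$, then one of these two prefixes has deviation at least $c_\lambda k$.*

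We record two consequences of our method. First, for fixed $\varepsilon$ all losses are constant, however many groups there are.

**Corollary 1.5.** *If $n\ge8K^3$ and $\varepsilon\in(0,1]$, there is a ranking of length $K$ in which every $C_k$ has deviation $O(\log(2/\varepsilon))$ and*
$$\operatorname{rad}(C_k,\lfloor(1-\varepsilon)n/k\rfloor)=O(\log(2/\varepsilon))\cdot\mathrm{OPT}_k.$$

Second, van der Corput's bound extends to all compact metric spaces. Let $q_k(\mu)$ be the least $\infty$-Wasserstein distance between $\mu$ and an average of $k$ point masses.

**Corollary 1.6.** *For every Borel probability measure $\mu$ on a compact metric space, there is a sequence $c_1,c_2,\dots$ with*
$$W_\infty\Big(\mu,\frac1k\sum_{j\le k}\delta_{c_j}\Big)=O(\log2k)\cdot q_k(\mu)\qquad\text{for all }k.$$
*If $\mu$ is uniform on a finite set $X$, then for $k\le n$ this is achieved by an ordering of all of $X$ that also satisfies Theorem 1.2(i).*

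Our results concern proportional quotas. They do not improve the factor 15 for a single instance with arbitrary quotas. The hidden constants are absolute but large, and we have not optimized them.

### 1.3. Basic terminology and notation

In the analysis, distinct points may be at distance zero, in which case they share a *location*. We write $B(x,\rho)$ for the closed ball. The *$\rho$-components* are the connected components of the graph that joins points at distance at most $\rho$.

Vectors on $X$ are viewed as measures, and $\mathbf 1_C$ is the indicator vector of $C$. For nonnegative $\nu,\nu'$ of equal total, $W(\nu,\nu')=W_\infty(\nu,\nu')$ is the least $r$ such that $\nu$ can be transported to $\nu'$ with no mass moving farther than $r$. It satisfies the triangle inequality and is unchanged if both vectors are scaled by the same positive factor. Moreover,
$$W(\nu,\nu')\le\rho\quad\Longrightarrow\quad\nu'(B(x,2\rho))\ge\nu(B(x,\rho)).\tag{2}$$

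Let $f(j)=j(\gamma-j)/2$. Let $\mathcal E$ be the set of $e\in\mathbb R^\gamma$ with coordinate sum zero such that $e(J)\le f(|J|)$ for all nonempty proper $J\subset[\gamma]$. If $\gamma\ge3$, we require these inequalities to be strict. The set $\mathcal E$ is convex and contains $0$. Its elements satisfy $|e_i|\le(\gamma-1)/2$, strictly if $\gamma\ge3$.

## 2. Overview of our approach

We keep only two properties of an optimal clustering: every point has enough mass nearby, and every isolated region contains a whole number of clusters.

**Definition 2.1 (good radius).** Let $\mu$ be a probability vector on $X$. A radius $\rho\ge0$ is *good for $k$* if

1. $\mu(B(x,\rho))\ge1/(2k)$ for all $x\in X$, and
2. $k\mu(P)\in\mathbb Z$ for every $\rho$-component $P$.

A radius that is good for $k$ is good for every multiple of $k$, and so is every larger radius. The following is our main structural result.

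**Theorem 2.2.** *Let $\sigma_k$ be good for $k$, for each $k\in[K]$. Let $k^*$ minimize $\sigma_k$, and put $N=k^*\lceil K/k^*\rceil$. Let $w$ be a probability vector on the groups. Assume that $N\mu(x)\le1$ for all $x$ and that $(N\mu(X_i)-Nw_i)_i\in\mathcal E$. Then there is a ranking of length $K$ with the following properties for every $k\le K$.*

*(i) $(|C_k\cap X_i|-kw_i)_i\in\mathcal E$, and $\big||C_k\cap X_i|-k\mu(X_i)\big|=O(\log2k)$ for all $i$.*

*(ii) For every $\varepsilon\in(0,1)$, there are sets $C^-\subseteq C_k\subseteq C^+$ with $|C^+|-|C^-|\le\varepsilon k$ and*
$$W(|C^\pm|\mu,\mathbf 1_{C^\pm})=O(\log(2/\varepsilon))\cdot\sigma_k.$$

*If $X$ has at most $K$ locations, the ranking can be computed in $O(|X|K+K^3)$ time.*

We do not build the list from front to back. Calling the list positions *times*, we first fix the prefixes at the times that demand the smallest radii. Each further prefix is obtained by interpolating between its two fixed neighbors and rounding. Algorithm 1 outlines this, with $z_t$ standing for $\mathbf 1_{C_t}$.

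**Algorithm 1** Simplified version of the ranking algorithm.

1. Increase the radii $\sigma_k$ to well-separated *scales* $\rho_k$.
2. Set $z_0=0$. Round $N\mu$ to a 0/1 vector $z_N$ at the smallest scale.
3. **while** there are consecutive fixed times $a,b$ with $b-a\ge2$ **do**:
   - Let $\rho=\min_{a<k<b}\rho_k$, and choose a suitable time $m$ in the middle third of $[a,b]$.
   - Round $\frac{m-a}{b-a}(z_b-z_a)$ at scale $\rho$, and add the result to $z_a$ to obtain $z_m$.
4. **return** the points in the order in which they enter $z_1,\dots,z_K$.

Recursive halving is standard in discrepancy theory (see Matoušek, 1999). The difficulty here is that different steps round along unrelated traversals of the space, so their errors cannot simply be added. We resolve this by showing that an earlier prefix always supplies enough centers to absorb them.

We first derive the main theorem from Theorem 2.2 and a transport bound, Lemma 3.1 below.

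*Proof of Theorem 1.2.* Run Gonzalez' algorithm for $K$ steps and move every point to its nearest selected point. Each point moves by at most twice the optimal $K$-Center radius, hence by at most $2\,\mathrm{OPT}_k$ for every $k\le K$. Distances change by at most $4\,\mathrm{OPT}_k$, so it suffices to bound radii for the new distances, which we use from now on.

Let $\sigma_k$ be the least $\rho$ such that every $\rho$-ball has at least $L_k$ points and the $\rho$-components $P$ satisfy $\sum_P\lfloor|P|/L_k\rfloor\ge k$. The optimal clusters now have diameter at most $6\,\mathrm{OPT}_k$, so
$$\sigma_k\le6\,\mathrm{OPT}_k.$$

For each $\sigma_k$-component $P$, put $j_P=\lfloor|P|/L_k\rfloor\ge1$. Since $n<(k+1)L_k$, these numbers sum to exactly $k$. Let $\mu_k$ spread mass $j_P/k$ uniformly over each $P$.

If $Q$ is a union of $\sigma_k$-components whose numbers $j_P$ sum to $j$, then both $|Q|-jL_k$ and $jn/k-jL_k$ lie in $[0,n-kL_k]$. Therefore
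$$\big|\mu_k(Q)-|Q|/n\big|<k/n.\tag{3}$$
Every component has at least $L_k\ge8K^2$ points, so (3) gives
$$|n\mu_k(x)-1|\le\delta:=1/(8K)\qquad\text{for all }x\in X.\tag{4}$$

Let $k^*$ minimize $\sigma_k$ and put $\mu=\mu_{k^*}$. We claim that each $\sigma_k$ is good for $k$ with respect to this single measure. Every $\sigma_k$-ball has mass at least $(1-\delta)L_k/n\ge1/(2k)$. Every $\sigma_k$-component $Q$ is a union of $\sigma_{k^*}$-components, so (3) gives
$$|\mu(Q)-\mu_k(Q)|<2K/n<1/(kk^*).$$
These two numbers are fractions with denominators $k^*$ and $k$. They are therefore equal, which proves the claim.

Lemma 3.1 at radius $\sigma_k$, with $h=2\delta$ and $\omega=1/(2k)$, now gives
$$W(\mu,\mu_k)=O(\sigma_k).\tag{5}$$

Since $N<2K$, (4) implies $N\mu(x)\le1$. It also implies $N\big|\mu(Y)-|Y|/n\big|\le1/4$ for every $Y\subseteq X$. Hence Theorem 2.2 applies, and part (i) follows.

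For (ii), use Theorem 2.2(ii) with $\varepsilon=1/(2k)$, which forces $C^-=C_k=C^+$. By (5),
$$R:=W(k\mu_k,\mathbf 1_{C_k})=O(\log2k)\cdot\sigma_k.$$
Every point has $k\mu_k$-mass in $(0,1/L_k]$. Thus every $T\subseteq C_k$ has at least $L_k|T|$ points within distance $R$, and every point has a center within distance $R$. By Hall's theorem, $\operatorname{rad}(C_k,L_k)\le R$.

For (iii), use Theorem 2.2(ii) with $\varepsilon/4$, and let $R$ be the resulting bound. Join each center in $C_k$ to the points within distance $R$, and write $\Gamma$ for neighborhoods in this bipartite graph. Note that $\delta\le\varepsilon/8$. By (4), the transports to $C^+$ and $C^-$ give, for $T\subseteq C_k$ and $Y\subseteq X$,
$$|\Gamma(T)|\ge\frac{n|T|}{(1+\delta)|C^+|}\ge(1-\varepsilon)\frac nk|T|,\qquad |Y|\le\frac{n|\Gamma(Y)|}{(1-\delta)|C^-|}\le(1+\varepsilon)\frac nk|\Gamma(Y)|.$$
Write the interval (1) as $[L,U]$ and make $U$ copies of every center. By the first inequality, some matching covers $L$ copies of each center. By the second, it can be augmented until it covers all points. Augmentation keeps covered copies covered, so we obtain the required assignment.

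The running time is verified in Appendix A. □

**Organization of remaining sections.** Section 3 develops the transport bound and the rounding step. Section 4 proves Theorem 2.2, and Section 5 proves the lower bounds. The appendices contain the running time analysis and the proofs of the corollaries.

## 3. Rounding at one scale

Like the transfer forests of Angelidakis et al. (2022), which build on An et al. (2015), we pass mass between the cells of a net. We arrange the cells in paths.

Fix $\rho\ge0$ and a maximal set $Y\subseteq X$ with pairwise distances greater than $4\rho$. Assign every point to its nearest point of $Y$, breaking ties by a fixed order. This partitions $X$ into *cells*. The cell of $y$ contains $B(y,2\rho)$ and is contained in $B(y,4\rho)$.

Join two points of $Y$ if their distance is at most $9\rho$. The union of the cells of a connected component of this graph is a *strand*. By a theorem of Sekanina (1960), the vertices of a connected graph can be ordered so that consecutive vertices are at most three edges apart. We order the cells of each strand in this way. The resulting *layout* has three properties.

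- (L1) Every cell contains a ball of radius $2\rho$.
- (L2) Points in the $j$-th and $j'$-th cells of a strand are at distance at most $(8+27|j-j'|)\rho$.
- (L3) Every strand is a union of $\rho$-components and lies in a single $9\rho$-component.

A signed vector is *$h$-balanced* if it sums to zero on every strand and its sum over the first $j$ cells of any strand lies in $[-h,h]$, for every $j$.

**Lemma 3.1.** *Let $\nu,\nu'\ge0$. If $\nu'-\nu$ is $h$-balanced and every cell has $\nu$-mass at least $\omega>0$, then*
$$W(\nu,\nu')\le(35+27h/\omega)\rho.$$

*Proof.* Consider one strand, and let $G(j)$ and $G'(j)$ be the masses of its first $j$ cells under $\nu$ and $\nu'$. Transport the mass in order. Cell $j$ sends mass to cell $j'$ only if $[G(j-1),G(j))$ meets $[G'(j'-1),G'(j'))$.

If $j'>j$, this implies $G(j'-1)-G(j)<h$. If $j'<j$, it implies $G(j-1)-G(j')<h$. In both cases $(|j-j'|-1)\omega<h$, and (L2) finishes the proof. □

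Our rounding step cancels cycles in a flow, as in dependent rounding (Gandhi, Khuller, Parthasarathy, and Srinivasan, 2006). The direction of each cancellation follows the greedy idea from the carpool problem of Fagin and Williams (1983). The bound $(\gamma-1)/2$ is known from that online problem (Coppersmith, Nowicki, Paleologo, Tresser, and Wu, 2011).

**Lemma 3.2.** *Let $x\in[0,1]^X$ have an integer sum on every strand, and let $e\in\mathcal E$. There is $\hat x\in\{0,1\}^X$, supported within the support of $x$, such that $E=\hat x-x$ satisfies*

*(i) $E$ is 1-balanced,*

*(ii) $|E(X_i)|\le1$ for all $i$, and*

*(iii) $e+(E(X_i))_i\in\mathcal E$.*

*Proof.* Build a circulation on a hub $o$, the groups, and the cells, with the following arcs.

- An arc from $o$ to group $i$ carries $x(X_i)$.
- For every point $u$, an arc from its group to its cell carries $x(u)$.
- An arc from the $j$-th cell of a strand to the next cell carries the sum of $x$ over the first $j$ cells. For the last cell, this arc goes to $o$ and has an integer value.

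By flow conservation, no node meets exactly one fractional arc. So, as long as fractional arcs remain, they contain a simple undirected cycle. Push flow around it, in one of the two directions, until some arc becomes integral. The two possible step lengths $\alpha,\beta$ satisfy $\alpha+\beta\le1$.

Integral arcs never change, and every arc stays between the floor and the ceiling of its initial value. The final values of the point arcs therefore define a vector $\hat x$ satisfying (i) and (ii).

For (iii), update $e$ by the changes on the arcs leaving $o$. We choose the directions so that $e$ stays in $\mathcal E$. A cycle that avoids $o$ does not change $e$. Any other cycle uses the arcs from $o$ to two groups $i,i'$. It preserves $e_i+e_{i'}$ and changes $\Delta=e_i-e_{i'}$ to $\Delta+2\alpha$ or $\Delta-2\beta$.

These two values enclose $\Delta$ and differ by at most 2. The one of smaller absolute value, $\Delta'$, thus satisfies $|\Delta'|\le\max\{|\Delta|,1\}$. Choose it, and call the new vector $e'$.

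By symmetry, it suffices to check sets $J$ with $i\in J$ and $i'\notin J$. If $|\Delta'|\le|\Delta|$, then $e'(J)\le\max\{e(J),e(J-i+i')\}$. Otherwise $|\Delta'|\le1$, and with $j=|J|$ we get
$$e'(J)\le\frac{e(J-i)+e(J+i')+1}{2}\le\frac{f(j-1)+f(j+1)+1}{2}=f(j).$$
If $\gamma\ge3$, at least one of $J-i$ and $J+i'$ is a nonempty proper set, so the second inequality is strict. □

## 4. Constructing good rankings

We now specify Algorithm 1 and prove Theorem 2.2. We may assume that no $\sigma_k$ exceeds the diameter of $X$. Let $\sigma_k$ be the diameter for $K<k<N$, and set $\sigma_N=\sigma_{k^*}$. Then $\sigma_k$ is good for $k$ for all $k\le N$, and $\sigma_N$ is smallest.

Process the values $\sigma_k$ in decreasing order. If $\sigma_k$ exceeds $1/400$ of the most recently created scale, let $\rho_k$ be that scale. Otherwise, or if no scale exists yet, create the scale $\rho_k=\sigma_k$. Then $\sigma_k\le\rho_k\le400\sigma_k$, the scale $\rho_N$ is smallest, and distinct scales $\rho'<\rho$ satisfy $\rho'\le\rho/400$.

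Fix one layout for every scale. By (L3), the strands of a larger scale are unions of strands of any smaller scale. Let $D(\rho)$ be the least positive integer $D$ such that $D\mu(P)\in\mathbb Z$ for all strands $P$ of scale $\rho$. Every integer with this property is a multiple of $D(\rho)$. In particular, $D(\rho_k)$ divides $k$.

For a fixed time $t$, write $e^t=(z_t(X_i)-tw_i)_i$. We set $z_0=0$. We obtain $z_N$ from Lemma 3.2 at scale $\rho_N$, with $x=N\mu$ and $e=(N\mu(X_i)-Nw_i)_i$.

To split an interval $[a,b]$ between consecutive fixed times, put
$$\rho=\min_{a<k<b}\rho_k,\qquad m=a+D(\rho)\Big\lfloor\frac{b-a}{2D(\rho)}\Big\rfloor,\qquad\theta=\frac{m-a}{b-a}.$$
Apply Lemma 3.2 at scale $\rho$ to $x=\theta(z_b-z_a)$ and $e=(1-\theta)e^a+\theta e^b$. Set $z_m=z_a+\hat x$.

**Lemma 4.1.** *Every split is well defined and has $\theta\in[1/3,1/2]$. The vectors $z_t$ are indicator vectors of nested sets of size $t$, and $e^t\in\mathcal E$.*

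*Proof.* We show by induction that, in addition, a time $t$ fixed at scale $\rho$ satisfies $z_t(P)=t\mu(P)$ for all strands $P$ of scale at least $\rho$. This holds for $t=N$ by Lemma 3.2, and for $t=0$ at all scales.

Consider a split of $[a,b]$ at scale $\rho$. Its nonzero endpoints were fixed at scales at most $\rho$, because $\rho_N$ is smallest and the enclosing splits took minima over larger intervals. Hence $a\mu(P)$ and $b\mu(P)$ are integers for every strand of scale $\rho$. So $D(\rho)$ divides $a$ and $b$.

It also divides the time $k\in(a,b)$ that attains the minimum. Thus $(b-a)/D(\rho)$ is an integer of size at least 2, which gives $\theta\in[1/3,1/2]$.

Finally, $x(P)=(m-a)\mu(P)$ is an integer for every strand, and $e\in\mathcal E$ by convexity. So Lemma 3.2 applies and yields all claims for $z_m$. □

To analyze a time $k$, follow the recursion down to it. Step 0 fixes $m_0=N$. Step $j\ge1$ splits the interval that contains $k$ in its interior, at a time $m_j$. The last step fixes $k$. We call this sequence the *chain* of $k$. Its scales are nondecreasing and at most $\rho_k$.

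Let $\nu_{-1}=k\mu$. Let $\nu_j$ be the value at $k$ of the linear interpolation between the vectors fixed up to step $j$. The last of these vectors is $z_k$. If $E_j$ is the rounding error of step $j$, then
$$\nu_j-\nu_{j-1}=\tau_jE_j,\qquad0<\tau_j\le1.\tag{6}$$
Here $\tau_0=k/N$. For a split of $[a,b]$ at $m$, the coefficient is $(k-a)/(m-a)$ if $k\le m$, and $(b-k)/(b-m)$ otherwise.

Call step $j$ *outer* if $m_0,\dots,m_j\ge k$, and *inner* otherwise. Let $s$ be the last outer step. We use two facts.

- For outer steps, $\nu_j=(k/m_j)z_{m_j}$ and $\tau_j=k/m_j$. These coefficients at least double from each outer step to the next.
- If there are inner steps, the first one splits $[0,m_s]$ at $m_{s+1}<k$, so $m_s<3k$. Every split leaves intervals of at most $2/3$ of the previous length. Hence there are $O(\log2k)$ inner steps.

A *run* is a maximal sequence of consecutive steps of the chain that have the same scale.

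**Lemma 4.2.** *If steps $g,\dots,g'$ form a run of scale $\rho$ with $q$ inner steps, then*
$$W(\nu_{g-1},\nu_{g'})\le360(1+q)\rho.$$

*Proof.* By (6), the difference of the two vectors is $h$-balanced for $h=\sum_{j=g}^{g'}\tau_j$. Let $\omega$ be the least $\nu_{g-1}$-mass of a cell of scale $\rho$. By Lemma 3.1, it suffices to show $h\le(12+6q)\omega$.

*Case 1: $g\le s+1$.* We use induction on $g$. All earlier runs consist of outer steps and have distinct smaller scales. Therefore
$$W(k\mu,\nu_{g-1})\le360\rho\sum_{i\ge1}400^{-i}\le\rho.\tag{7}$$
By (2) and (L1), we have $\omega\ge k\beta$, where $\beta=\min_x\mu(B(x,\rho))$.

Suppose the run has outer steps, and let $j$ be the last one. The scale $\rho$ is good for some time that is at most $3m_j$. Hence $\beta\ge1/(6m_j)$ and $\omega\ge\tau_j/6$. The outer steps contribute at most $2\tau_j\le12\omega$ to $h$.

Suppose the run has inner steps. Then it contains step $s+1$, so $\rho$ is good for some time below $m_s<3k$. Hence $\omega\ge1/6$, and the inner steps contribute at most $q\le6q\omega$.

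*Case 2: $g\ge s+2$.* Let $m=m_{s+1}$. The chain of $m$ consists of steps $0,\dots,s+1$. All of them are outer for $m$ and have scale smaller than $\rho$. Applying Case 1 to that chain and summing as in (7) gives
$$W(m\mu,z_m)\le\rho.$$
Every $\rho$-ball has positive $\mu$-mass. By (2) and (L1), every cell of scale $\rho$ has positive $z_m$-mass, and by integrality this mass is at least 1.

After step $s+1$, all interpolations are between vectors that dominate $z_m$. Thus $\nu_{g-1}\ge z_m$ and $\omega\ge1$, whereas $h\le q$. □

*Proof of Theorem 2.2.* Let $C_t$ be the support of $z_t$. Suppose the chain of $t$ has $q$ inner steps and ends at scale $\rho$. Summing Lemma 4.2 over the runs, whose scales grow geometrically, and summing (6) over the steps gives
$$W(t\mu,z_t)\le361(1+q)\rho,\qquad|z_t(X_i)-t\mu(X_i)|\le2+q.\tag{8}$$
Together with Lemma 4.1, this proves (i).

For (ii), follow the chain of $k$ until either $k$ is fixed or the interval $[a,b]$ containing it has length at most $\varepsilon k$. In the first case, put $a=b=k$. This takes $O(\log(2/\varepsilon))$ inner steps, and $a>0$ because $\varepsilon<1$.

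The chains of $a$ and $b$ are initial parts of the sequence of steps just followed. They have no more inner steps than that sequence, and their scales are at most $\rho_k\le400\sigma_k$. By (8), the sets $C^-=C_a$ and $C^+=C_b$ are as required. The running time is verified in Appendix A. □

## 5. Lower bounds

**The radius.** We use Schmidt's (1972) theorem in the following form. There is $c'>0$ such that, for all $y_1,\dots,y_M\in[0,1)$, some $m\le M$ and $u\in[0,1]$ satisfy
$$\big||\{j\le m:y_j<u\}|-mu\big|\ge c'\log M.$$
For exactly equal cluster sizes, the deduction below is essentially that of Graham (2020). We localize it to allow slack.

*Proof of Theorem 1.3(i).* Let $X=\{0,1/n,\dots,(n-1)/n\}$, so that $\mathrm{OPT}_k\le1/k$. Assume $\varepsilon\le1/4$ and put $k_0=\lceil K/2\rceil$. Suppose that every $C_k$ with $k\in[k_0,K]$ has an assignment satisfying (1) of radius at most $\alpha/k$. Its cluster sizes lie within $(1\pm2\varepsilon)n/k$.

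Let $H_k(y)=|C_k\cap[0,y)|$. The centers in $[0,y)$ serve all points below $y-\alpha/k$ and only points below $y+\alpha/k$. Therefore
$$\frac{ky-\alpha}{1+2\varepsilon}\le H_k(y)\le\frac{ky+\alpha+1}{1-2\varepsilon}.$$
For $y\le\ell:=1/(\varepsilon K)$, this gives $|H_k(y)-ky|\le A:=2\alpha+6$.

List, in order, the centers $c_j\in[0,\ell)$ with $j>k_0$, and rescale them by $1/\ell$. Their number is
$$M\ge(K-k_0)\ell-2A\ge1/(3\varepsilon)-2A.$$
Among those with $j\le k$, the number below $u$ is within $2A$ of $(k-k_0)\ell u$, for every $u\in[0,1]$. Every prefix of the rescaled list thus has discrepancy at most $4A$.

Either $A\ge1/(12\varepsilon)$, or $M\ge1/(6\varepsilon)$ and Schmidt's theorem gives $4A\ge c'\log M$. For small $\varepsilon$, both cases imply $\alpha=\Omega(\log(1/\varepsilon))$. □

**The deviation.** An online carpool adversary repeatedly pairs participants with similar balances (see Ajtai et al., 1998; Coppersmith et al., 2011). A ranking algorithm sees its entire input, so such an adversary is not directly available. We simulate it through the choice of the prefix length.

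*Proof of Theorem 1.3(ii).* Assume $\eta<1/2$ and put $\kappa=\eta/(\gamma-1)$. Let $(i_s,j_s)_{s\in[S]}$ be a sequence that sweeps $T$ times through all pairs of distinct groups, where $T>\gamma^3/\kappa$. Choose an integer $M>4S/\eta$, and put
$$D_s=M^{S+1-s}\quad(s\in[S+1]),\qquad K=SD_1.$$
Let $n\ge8K^3$ be a multiple of $K!$, and let $\Lambda>\max\{1,F(1),\dots,F(K)\}$.

The instance has $S$ regions of $n/S$ points each. Region $s$ consists of a set $P_s$, which holds a $1/D_s$ fraction of the region and belongs to group $i_s$, and of the remainder $Q_s$, which belongs to group $j_s$. Distinct points are at distance

- $1$ within $P_s$ and within $Q_s$,
- $\Lambda^s$ between $P_s$ and $Q_s$, and
- $\Lambda^{S+1}$ between different regions.

Consider $k=St$ for an integer $t\in[D_1]$. All clusters must have exactly $n/k$ points. Since $\mathrm{OPT}_k\le\Lambda^S$, the prefix $C_k$ has exactly $t$ points in each region.

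Let $p_s(t)=|C_{St}\cap P_s|$, with $p_s(0)=0$. If $D_s$ divides $t$, then so does $D_{s'}$ for all $s'\ge s$. Hence $\mathrm{OPT}_k\le\Lambda^{s-1}$, which forces $p_s(t)=t/D_s$.

Call an interval between consecutive multiples of $D_s$ an *$s$-period*. The nondecreasing function $p_s$ jumps exactly once in each $s$-period. With $\mathbf u_i$ denoting unit vectors, the vector of group errors of $C_{St}$ is
$$e(t)=\sum_{s}y_s(t)(\mathbf u_{i_s}-\mathbf u_{j_s}),\qquad y_s(t)=p_s(t)-t/D_s.$$

We construct nested $s$-periods $I_s$ and vectors $v^s$, starting from $I_1=[0,D_1]$ and $v^0=0$. At stage $s$, let $\Delta=v^{s-1}_{i_s}-v^{s-1}_{j_s}$ and
$$\theta=\begin{cases}(1+\Delta)/2&\text{if }|\Delta|\le1-\kappa,\\0&\text{if }\Delta>1-\kappa,\\1&\text{if }\Delta<-(1-\kappa).\end{cases}$$

The period $I_s$ consists of $M$ periods of stage $s+1$, and $p_s$ is constant on all but one of them. Choose $I_{s+1}$ among these so that $p_s$ is constant on it and all its points have relative position in $I_s$ within $2/M$ of $\theta$. Throughout $I_{s+1}$, the function $y_s$ is within $2/M$ of a single value $\hat y\in\{-\theta,1-\theta\}$. Set
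$$v^s=v^{s-1}+\hat y(\mathbf u_{i_s}-\mathbf u_{j_s}).$$

At the right endpoint $t$ of $I_{s+1}$, we have $y_{s'}(t)=0$ for all $s'>s$. Hence $\|e(t)-v^s\|_\infty\le2S/M<\eta/2$. It remains to show that some $v^s$ has $\|v^s\|_\infty>(\gamma-1-\eta)/2$. Suppose not.

Stage $s$ replaces $\Delta$ by $\Delta'=\Delta+2\hat y$ and increases $\|v\|_2^2$ by $(\Delta'^2-\Delta^2)/2$. In the first case of the definition of $\theta$, we have $|\Delta'|=1$, so the increase is at least $\kappa/2$. In the other two cases, either $v$ is unchanged or $|\Delta'|=|\Delta|+2$. Thus every change increases $\|v\|_2^2$ by at least $\kappa/2$.

The coordinates of $v$ lie in an interval of length $\gamma-1-\eta$, so two of them differ by at most $1-\kappa$. Every sweep therefore changes $v$ at least once. This gives $\|v^S\|_2^2\ge T\kappa/2>\gamma^3/2$, contradicting the assumed bound on the coordinates. □

**Weaker privacy bounds.**

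*Proof of Theorem 1.4.* Choose an integer $p\ge0$ with $(4+2p)/(5+2p)\ge\lambda$, an integer $q\ge2$, and $\Lambda>\alpha$. Points are grouped into sites, and sites into regions. Distinct points are at distance 1 within a site, $\Lambda$ between sites of one region, and $\Lambda^2$ otherwise. Take $g$ copies of the following collection:

- one region with four sites of $q$ blue points each,
- $p$ regions with two sites of $q$ blue points each,
- $p+1$ regions with two sites of $q$ red points each,
- one region with a single site of $2q$ red points, and
- one *mixed* region with a single site of $q$ red and $q$ blue points.

Half of all points are red. There are $k=g(4+2p)$ regions and $2k$ sites, and $\lambda n/k\le2q$.

One center per region, blue in the mixed regions, is a feasible solution for $t=k$ of radius $\Lambda$. One center per site, red in the mixed regions, is a feasible solution for $t=2k$ of radius 1.

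If both prefixes are within a factor $\alpha$ of optimal, then $C_k$ has exactly one point per region and $C_{2k}$ has exactly one per site. They therefore use the same point in each mixed region. If $r$ of these points are red, the two deviations are $r$ and $g-r$. One of them is at least $g/2=k/(8+4p)$. □

## A. Running time

**Theorem 2.2.** Suppose that $X$ is given with at most $K$ locations. Every layout has at most $K$ cells and can be computed on the locations in $O(K^2)$ time. To order a strand, traverse a spanning tree depth first, listing vertices of even depth on entry and vertices of odd depth on exit. Since $N<2K$, all layouts together take $O(K^3)$ time.

In Lemma 3.2, we create only the points and groups that meet the support of $x$. The network then has $O(|\operatorname{supp}x|+K)$ arcs. No two group nodes are adjacent, so a walk along fractional arcs that never immediately reuses an arc closes a cycle within $O(K)$ steps. Every cancellation makes an arc integral. Keeping the fractional arcs in doubly linked adjacency lists, one call takes $O(K(|\operatorname{supp}x|+K))$ time.

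The first call costs $O(|X|K+K^2)$. Each of the other $N-1$ calls has support of size at most $N$ and costs $O(K^2)$. The total is $O(|X|K+K^3)$.

**Theorem 1.2.** Gonzalez' algorithm takes $O(nK)$ time. Each $\sigma_k$ is found by binary search among the $O(K^2)$ distances between locations, including zero, with $O(K^2)$ time per test. The total is $O(nK+K^3\log2K)$, which is $O(nK)$ because $K^3\le n$.

This is the time to compute the ranking. If an explicit assignment for a prefix is wanted, an optimal one for a given privacy bound can be found in $O(nk^2)$ time (Angelidakis et al., 2022, Lemma 3.2).

## B. Proofs of the corollaries

*Proof of Corollary 1.5.* Tijdeman (1980) showed that, for every probability vector $(\pi_i)$, there is a sequence in which each symbol $i$ occurs within less than 1 of $t\pi_i$ times among the first $t$ terms, for all $t$.

Run the algorithm of Theorem 1.2, but do not split intervals $[a,b]$ with $b-a\le\varepsilon a/4$. Instead, order $C_b\setminus C_a$ by Tijdeman's theorem, using the group proportions of this set. After $b-a$ terms, each group has been used exactly as often as it occurs in the set.

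After the first inner step for $k$, the interval containing $k$ has left endpoint greater than $k/3$. The chain of $k$ therefore ends, or is stopped, after $O(\log(2/\varepsilon))$ inner steps. By (8), Theorem 2.2(ii) still holds with parameter $\varepsilon/4$. By (4) and (8), the sets $C^\pm$ have deviation $O(\log(2/\varepsilon))$. The group counts of $C_k$ are within 1 of their linear interpolation, so $C_k$ satisfies the same bound.

For $k\ge1/\varepsilon$, the radius bound follows as in Theorem 1.2(iii). For $k<1/\varepsilon$, we have $C^-=C_k=C^+$, and it follows as in Theorem 1.2(ii). □

*Proof of Corollary 1.6.* The minimum defining $q_k$ is attained by compactness. For a finitely supported $\mu$, the radius $2q_k(\mu)$ is good for $k$ on the support of $\mu$. Indeed, an optimal transport divides $\mu$ into $k$ parts of mass $1/k$, each of diameter at most $2q_k(\mu)$.

For the uniform measure on a finite set, apply Theorem 2.2 with $K=k^*=N=n$, $\sigma_k=2q_k(\mu)$ and $\varepsilon=1/(2k)$.

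For general $\mu$, fix $K$ and let $r=\min_{k\le K}q_k(\mu)$. There is a finitely supported $\mu'$ with $W_\infty(\mu,\mu')\le r$. For $r>0$ this follows from compactness, and for $r=0$ we take $\mu'=\mu$. Then $q_k(\mu')\le2q_k(\mu)$ for all $k\le K$.

Split the atoms of $\mu'$ into coinciding points of mass at most $1/(2K)$, and apply Theorem 2.2 with a single group. This gives $K$ points whose prefixes satisfy the claimed bound, with a constant independent of $K$.

Finally, let $K\to\infty$. By a diagonal argument, pass to a subsequence along which the $j$-th point converges for every $j$. The distance in the statement is continuous in $c_1,\dots,c_k$, so the limit sequence satisfies the bound for every $k$. □
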